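\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}

\begin{document}

\title{\large\bf A SHARP GEOMETRIC BOUND ON FIRST EXIT TIMES OF MONOTONE MARKOV PROCESSES STARTED AT ZERO, WITH APPLICATIONS TO FALSE ALARMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ be the first exit time from $[0,A]$ of a nonnegative stochastically monotone Markov process started at $0$. Pollak and Tartakovsky showed, under recurrence and stationarity conditions, that $N$ is asymptotically exponential as $A\to\infty$. We prove a one-sided form of this law at every threshold, without those conditions: if $s=\Pb(N>n)\ge 1/2$, then $\Pb(N\le n+m\mid N>n)\ge 1-s^{m/n}$ for all $m\ge1$. The constant $1/2$ is best possible. For every $0<s<1/2$ and $n\ge2$, the inequality fails at $m=1$ for a CUSUM procedure that satisfies all of their conditions. We also find the exact minimum of $\Pb(N=n+1)$ for all $n$ and $s$, and give a lower bound for every time window in terms of the quasi-stationary exit probability, when it exists.
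\end{abstract}

\section{Introduction}\label{s:intro}

Let $X(k)$, $k=0,1,\dots$, be a stochastically monotone Markov process on $[0,\infty)$ with $X(0)=0$, and let $N$ be the first time it exceeds a threshold $A$. Pollak and Tartakovsky (2009) proved, under conditions recalled below, that $p_AN$ is asymptotically Exponential$(1)$ as $A\to\infty$. Here $p_A$ is the one-step exit probability from the quasi-stationary distribution. They concluded that the chance of a false alarm in the next $m$ observations of a detection procedure may be approximated by $1-(1-p_A)^m$. We ask how much of this picture remains true when the threshold is fixed, or when the recurrence assumptions are dropped.

Monotonicity alone is known to make $N$ new better than used (NBU), which means that $\Pb(N>j+k)\le \Pb(N>j)\Pb(N>k)$ (cf.\ Brown and Chaganty, 1983; Marshall and Shaked, 1983). This gives the geometric bound
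\begin{equation}\label{ifra}
\Pb(N>k)\le \Pb(N>n)^{k/n}
\end{equation}
when $k$ is a multiple of $n$. However, an NBU law need not put any mass strictly between $n$ and $2n$. A law that satisfies \eqref{ifra} for all $k\ge n\ge 1$ is said to have increasing failure rate average (IFRA). This property is known when the paths of the process are non-decreasing (Esary, Marshall and Proschan, 1973; Brown and Chaganty, 1983), and when the kernel is totally positive of order two (cf.\ Assaf, Shaked and Shanthikumar, 1985). A general CUSUM or Shiryaev--Roberts statistic has neither feature. There are also error bounds for the exponential approximation at a fixed threshold, but they involve a relaxation or recurrence time (e.g., Aldous and Brown, 1992; Fernandez et al., 2015; Berestycki, Hermon and Teyssier, 2026).

We show that monotonicity alone gives \eqref{ifra} for all $k\ge n$ whenever $\Pb(N>n)\ge1/2$, and that $1/2$ cannot be lowered. In particular, every such exit time is IFRA up to its median. Past the median a different bound holds, and for one step its extremal law is the waiting time for a run of successes.

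The closest earlier result that we know comes from another subject. Gandolfi, Keane and de Valk (1989), following Katz (1971) and de Valk (1988), found the largest probability of two consecutive ones in a stationary one-dependent binary sequence of given density. Their bound is the case $n=2$, $m=1$ of Lemma~\ref{le4} below, and the change of extremal process at density $1/2$ already appears in their work. We need a bound for runs of every length, at every range of dependence.

Section~\ref{s:results} states the results, Section~\ref{s:proof} proves the lower bounds, and Section~\ref{s:remarks} discusses their scope. Section~\ref{s:examples} constructs the extremal examples and treats false alarms.

\section{Main Results}\label{s:results}

Throughout, $X(k)$ is a Markov process on $[0,\infty)$ with stationary transition probabilities, and $\Pb^x$ is its law when $X(0)=x$.

\begin{definition}
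The process is \emph{stochastically monotone} if $x\mapsto\Pb^x(X(1)\ge y)$ is non-decreasing for each $y$.
\end{definition}

Unless another starting point is indicated, $X(0)=0$. For $A>0$ put
\[
N=N_A=\min\{k\ge1: X(k)>A\},\qquad S(k)=\Pb(N>k).
\]
By the \emph{Pollak--Tartakovsky conditions} we mean stochastic monotonicity, right-continuity of the maps in the definition, Harris recurrence, and the following two requirements.

\textbf{C1.} The law of $X(k)$ converges to a stationary distribution with support $[0,\infty)$.

\textbf{C2.} For all $0\le x<A<\infty$, the law $\Pb^x(X(k)\in\cdot\mid N_A>k)$ converges to a quasi-stationary distribution $H_A$.

Our main theorem uses only monotonicity.

\begin{theorem}\label{th1}
Let $X$ be stochastically monotone with $X(0)=0$. Let $A>0$, $n\ge1$ and $s=S(n)$.

\textbf{(i)} If $s\ge1/2$, then
\begin{equation}\label{cross}
S(k)\ge s^{k/n}\quad\text{for } 0\le k\le n,\qquad S(k)\le s^{k/n}\quad\text{for all } k\ge n.
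\end{equation}
In particular, $\Pb(N\le n+m\mid N>n)\ge1-s^{m/n}$ for all $m\ge1$.

\textbf{(ii)} For any value of $s$, with $r=\max\{s,1-s\}$,
\begin{equation}\label{window}
\Pb(n<N\le n+m)\ge r\,(1-r^{m/n}),\qquad 1\le m\le n.
\end{equation}
\end{theorem}

In \eqref{cross} only $n$ is restricted; $k$ may lie arbitrarily far in the tail. The bounds depend on time only through ratios, so they constrain all limit laws, under any standardization.

\begin{corollary}\label{cor1}
Let $N^{(j)}$ be exit times of stochastically monotone processes started at $0$; the process and the threshold may depend on $j$. Suppose that $b_j\to\infty$ and $N^{(j)}/b_j\to\tau$ in distribution on $[0,\infty]$. Let $t>0$, $s=\Pb(\tau>t)$ and $r=\max\{s,1-s\}$. Then
\begin{equation}\label{limit}
\Pb(t<\tau\le u)\ge r\,(1-r^{u/t-1}),\qquad t<u\le2t.
\end{equation}
If $s\ge1/2$, then $\Pb(\tau>u)\le s^{u/t}$ for all $u\ge t$.
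\end{corollary}

Hence a limiting distribution function is strictly increasing wherever its value is in $(0,1)$. Many NBU laws, such as the one with survival function $2^{-\lfloor t\rfloor}$, are therefore not limits of exit times.

The next theorem shows that the restriction $s\ge1/2$ cannot be relaxed. At a fixed threshold the Pollak--Tartakovsky conditions do not help. Without C1, letting $A\to\infty$ does not help either.

\begin{theorem}\label{th2}
\textbf{(i)} Let $A>0$, $n\ge2$ and $0<s<1$. There is a reflected random walk that satisfies the Pollak--Tartakovsky conditions, has $S(n)=s$, and gives equality in \eqref{window} for $m=1$. If $s\ge1/2$, it gives equality in \eqref{cross} for all $k$. If $s<1/2$, it has $S(n+1)>s^{(n+1)/n}$.

\textbf{(ii)} There is a single process that satisfies all the Pollak--Tartakovsky conditions except C1 and has the following property. For every $0<s<1$ there are $A_j\to\infty$ and $b_j\to\infty$ such that $N_{A_j}/b_j\to\tau$ in distribution, where
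\begin{equation}\label{gap}
\Pb(\tau>1+t)=s-t(1-s)\log\frac1{1-s},\qquad 0\le t\le1.
\end{equation}
If $s<1/2$, this exceeds $s^{1+t}$ for all small $t>0$.
\end{theorem}

Thus $r(1-r^{1/n})$ is the exact minimum of $\Pb(N=n+1)$ given $S(n)=s$. (For $n=1$ it is attained by a geometric exit time.)

Our last result brings in the standardizing constant of Pollak and Tartakovsky. A distribution $H_A$ on $[0,A]$ is quasi-stationary if, when $X(0)\sim H_A$, the law of $X(1)$ given $X(1)\le A$ is again $H_A$. The exit time from this initial law is geometric with parameter $p_A=\Pb^{H_A}(X(1)>A)$.

\begin{theorem}\label{th3}
Let $X$ be stochastically monotone with $X(0)=0$, and suppose that it has a quasi-stationary distribution on $[0,A]$ with $0<p_A<1$.

\textbf{(i)} For all $n,m\ge1$, with $s=S(n)$,
\begin{equation}\label{qs}
\Pb(n<N\le n+m)\ge\min\bigl\{s(1-s^{m/n}),\ (1-p_A)^n[1-(1-p_A)^m]\bigr\}.
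\end{equation}
Moreover, $S(k)^{1/k}$ is non-increasing for $1\le k\le1/p_A$.

\textbf{(ii)} Take any sequence of such processes and thresholds with $p_A\to0$. If $\Pb(p_AN>t)\to e^{-t}$ for one value $t=t_0>0$, then this holds for all $t\ge t_0$.

\textbf{(iii)} For every $t_0>0$ there is such a sequence for which the limit of $\Pb(p_AN>t)$ is $e^{-t}$ when $t\ge t_0$, but $(1+t)e^{-t}$ when $0<t<t_0$.
\end{theorem}

The idea of the proof is to start a fresh copy of the process from $0$ at every time, drive all copies by the same noise, and record which of them survive for $n$ steps. The record is a stationary binary sequence with finite range of dependence. If the original process survives for $n+m$ steps, the record begins with $m+1$ ones. Stationarity and independence each restrict the lengths of such runs, and a generating function combines the two restrictions.

\section{Proof}\label{s:proof}

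Let $U_1,U_2,\dots$ be i.i.d., and let $T=T(U_1,U_2,\dots)$ be a stopping time for this sequence with values in $\{1,2,\dots,\infty\}$. Put $T_i=T(U_{i+1},U_{i+2},\dots)$. We say that $T$ has the \emph{restart property} if $T\le1+T_1$. By induction, it follows that
\begin{equation}\label{restart}
T\le i+T_i\qquad\text{for all } i\ge0.
\end{equation}
The first lemma is the standard monotone coupling.

\begin{lemma}\label{le1}
The exit time $N$ can be realized as a stopping time with the restart property. Also, $\Pb^x(N>k)\le S(k)$ for all $x$ and $k$.
\end{lemma}

\begin{proof}
Let the $U_i$ be uniform on $(0,1)$, and put $\varphi(x,u)=\inf\{y:\Pb^x(X(1)\le y)\ge u\}$. The recursion $X(k)=\varphi(X(k-1),U_k)$ has the required law, and $\varphi$ is non-decreasing in $x$. Two solutions that are ordered at some time therefore stay ordered. Comparing $X$ with the solution that equals $0$ at time $1$ gives the restart property. Comparing it with the solution that equals $x$ at time $0$ gives the second claim.
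\end{proof}

From now on $T$ is any stopping time with the restart property, and $S(k)=\Pb(T>k)$. The event $\{T>j+k\}$ implies the independent events $\{T>j\}$ and $\{T_j>k\}$, so
\begin{equation}\label{nbu}
S(j+k)\le S(j)S(k).
\end{equation}

Fix $n\ge1$. In Lemmas \ref{le2}--\ref{le4} we assume that $s=S(n)\in(0,1)$. Let $\xi_i$ be the indicator of $\{T_i>n\}$. The sequence $\xi_0,\xi_1,\dots$ is stationary, and $\xi_i$ is a function of $U_{i+1},\dots,U_{i+n}$. For $j\ge0$ define
\[
V_j=\Pb(\xi_0=\dots=\xi_j=1),\qquad v_j=V_j-V_{j+1}=\Pb(\xi_0=\dots=\xi_j=1,\ \xi_{j+1}=0),
\]
and put
\[
\delta_m=v_0+\dots+v_{m-1}=s-V_m,\qquad \theta=\limsup_{j\to\infty}V_j^{1/j}.
\]
If $T>n+j$, then \eqref{restart} gives $T_i>n$ for $0\le i\le j$. Hence
\begin{equation}\label{reduce}
S(n+j)\le V_j,\qquad\text{and so}\qquad \Pb(n<T\le n+m)\ge\delta_m.
\end{equation}

\begin{lemma}\label{le2}
The sequence $v_j$ is non-increasing, and for all $a,b,j\ge0$,
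\begin{align}
v_{n+a+b}&\le v_aV_b,\label{sub}\\
V_j&\ge\theta^{n+j}.\label{theta}
\end{align}
In particular, $\theta\le s^{1/n}<1$.
\end{lemma}

\begin{proof}
Drop the condition $\xi_0=1$ from the event that defines $v_{j+1}$. By stationarity, the remaining event has probability $v_j$.

The event that defines $v_{n+a+b}$ implies both
\[
\{\xi_0=\dots=\xi_b=1\}\quad\text{and}\quad\{\xi_{n+b}=\dots=\xi_{n+b+a}=1,\ \xi_{n+b+a+1}=0\}.
\]
The first depends on $U_1,\dots,U_{n+b}$ and the second on later variables only. This gives \eqref{sub}.

Similarly, the blocks $(\xi_{i(n+j)},\dots,\xi_{i(n+j)+j})$, $i\ge0$, are independent. Therefore $V_k\le V_j^{\lfloor(k+n)/(n+j)\rfloor}$ for $k\ge j$. Taking $k$th roots and letting $k\to\infty$ gives \eqref{theta}. The last claim is the case $j=0$.
\end{proof}

For $1<z<1/\theta$, where $1/0=\infty$, define
\[
W=\sum_{j\ge0}z^jV_j,\qquad G_k=\sum_{0\le j<k}z^{j+1}v_j\quad(0\le k\le\infty).
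\]
These sums are finite. Since $v_j=V_j-V_{j+1}$ and $V_0=s$,
\begin{equation}\label{GW}
G_\infty=zW-(W-s)=s+(z-1)W>0.
\end{equation}

\begin{lemma}\label{le3}
For $1<z<1/\theta$ and every $m\ge1$,
\begin{equation}\label{key}
\bigl(1-z^{-m}-z^n\delta_m\bigr)G_\infty\le(1-z^{-m})G_n-sz^{n-m}G_m.
\end{equation}
\end{lemma}

\begin{proof}
Fix $a\ge0$ and split the series $G_\infty$ at the indices $n$ and $n+a$. In the middle part use $v_{n+j}\le sv_j$, and in the last part use $v_{n+a+b}\le v_aV_b$. Both are instances of \eqref{sub}. We get
\begin{equation}\label{split}
\begin{split}
G_\infty&=G_n+\sum_{0\le j<a}z^{n+j+1}v_{n+j}+\sum_{b\ge0}z^{n+a+b+1}v_{n+a+b}\\
&\le G_n+sz^nG_a+z^{n+a+1}v_aW.
\end{split}
\end{equation}
We sum these inequalities over $a=0,\dots,m-1$ with the positive weights $w_a=z^{-a}-z^{-a-1}$. The sums that arise are
\[
\sum_{a=0}^{m-1}w_a=1-z^{-m},\qquad \sum_{a=0}^{m-1}w_az^{a+1}v_a=(z-1)\delta_m,
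\]
and, after changing the order of summation,
\[
\sum_{a=0}^{m-1}w_aG_a=\sum_{j=0}^{m-1}z^{j+1}v_j\,(z^{-j-1}-z^{-m})=\delta_m-z^{-m}G_m.
\]
Thus \eqref{split} yields
\[
(1-z^{-m})G_\infty\le(1-z^{-m})G_n-sz^{n-m}G_m+z^n\delta_m\,[s+(z-1)W].
\]
By \eqref{GW}, the bracket equals $G_\infty$.
\end{proof}

\begin{lemma}\label{le4}
Let $r=\max\{s,1-s\}$. Then $\delta_m\ge r(1-r^{m/n})$ for $1\le m\le n$.
\end{lemma}

\begin{proof}
Let $1<z<r^{-1/n}$. Since $r\ge s\ge\theta^n$, Lemma~\ref{le3} applies.

The ratio $G_k/(z+\dots+z^k)$ is a weighted average of $v_0,\dots,v_{k-1}$. Increasing $k$ by one adds a value that is no larger than any of these, so the ratio is non-increasing in $k$. As $m\le n$, this means
\[
G_m\ge\frac{z^m-1}{z^n-1}\,G_n.
\]
The right side of \eqref{key} is therefore at most
\[
(1-z^{-m})G_n\Bigl(1-\frac{sz^n}{z^n-1}\Bigr)=(1-z^{-m})G_n\,\frac{(1-s)z^n-1}{z^n-1}.
\]
This is not positive, because $(1-s)z^n\le rz^n<1$. Since $G_\infty>0$, we conclude that $\delta_m\ge z^{-n}(1-z^{-m})$. Now let $z\uparrow r^{-1/n}$.
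\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Both parts are trivial when $s\in\{0,1\}$. Otherwise, part (ii) follows from Lemma~\ref{le1}, \eqref{reduce} and Lemma~\ref{le4}.

Let $s\ge1/2$. Then $r=s$, and part (ii) gives $S(n+m)\le s^{1+m/n}$ for $0\le m\le n$. Write any $k\ge n$ as $k=in+m$ with $i\ge1$ and $0\le m<n$. By \eqref{nbu},
\[
S(k)\le s^{i-1}S(n+m)\le s^{k/n}.
\]
Finally, if $1\le k\le n$, then $S(k)\ge s\ge1/2$. The inequality just proved, with $k$ and $n$ interchanged, gives $s\le S(k)^{n/k}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Suppose first that $t<u<2t$ and that $\tau$ has no atom at $t$ or $u$. Apply \eqref{window} to $N^{(j)}$ with $n=\lfloor tb_j\rfloor$ and $n+m=\lfloor ub_j\rfloor$. For large $j$ we have $1\le m\le n$, and the limit is \eqref{limit}. For general $t<u\le2t$, approach $t$ and $u$ from above by such pairs and use right-continuity.

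In the same way, \eqref{nbu} gives $\Pb(\tau>t+u)\le\Pb(\tau>t)\Pb(\tau>u)$ for all $t,u>0$. The last claim now follows as in the proof of Theorem~\ref{th1}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(i) and (ii)]
Integrating the second claim of Lemma~\ref{le1} against $H_A$ gives
\begin{equation}\label{dom}
S(k)\ge(1-p_A)^k,\qquad k\ge0.
\end{equation}
In particular $s>0$. Inequality \eqref{qs} is trivial if $s=1$, so let $s<1$. By \eqref{reduce}, \eqref{dom} and Lemma~\ref{le2},
\[
0<1-p_A\le\theta\le s^{1/n}<1.
\]
Let $z\uparrow1/\theta$ in \eqref{key}. The right side stays bounded, while $G_\infty\to\infty$ by \eqref{theta} and \eqref{GW}. Hence $\delta_m\ge g(\theta)$, where $g(x)=x^n(1-x^m)$.

On $[0,1]$, the function $g$ increases while $x^m\le n/(n+m)$ and decreases afterwards. So $g(\theta)\ge\min\{g(s^{1/n}),g(1-p_A)\}$, and \eqref{qs} follows from \eqref{reduce}. If $n+m\le1/p_A$, then
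\[
(1-p_A)^m\ge1-mp_A\ge n/(n+m).
\]
In that case the minimum is $g(s^{1/n})$, and so $S(n+m)\le S(n)^{(n+m)/n}$. This proves (i).

For (ii), let $t>t_0$, $n=\lfloor t_0/p_A\rfloor$ and $n+m=\lfloor t/p_A\rfloor$. By hypothesis $s\to e^{-t_0}$, so both terms in the minimum in \eqref{qs} tend to $e^{-t_0}-e^{-t}$. Therefore $\limsup S(n+m)\le e^{-t}$. The matching lower bound comes from \eqref{dom}.
\end{proof}

Theorem~\ref{th2} and Theorem~\ref{th3}(iii) are proved in Section~\ref{s:examples}.

\section{Remarks}\label{s:remarks}

1. The proof of Theorem~\ref{th1} applies to every stopping time with the restart property. For this class, part (i) is a complete description up to the median: numbers $S(1),\dots,S(n)\in[1/2,1]$ begin the survival function of such a stopping time if and only if $c_k=S(k)^{1/k}$ is non-increasing. For the converse, put $c_k=c_n$ for $k>n$, take uniform $U_i$, and let
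\[
T=\min\{k:\max(U_1,\dots,U_k)>c_k\}.
\]
Then $T\le1+T_1$ and $\Pb(T>k)=c_k^k$.

2. Theorem~\ref{th1}(i) cannot be obtained by iterating the case $m=1$, because the one-step geometric bound may fail once $S$ drops below $1/2$. Nor is Lemma~\ref{le4} a consequence of a bound on two-point correlations. If $n/2<m<n$ and $\xi_i=\eta_{i+1}\eta_{i+m+1}$, where the $\eta_i$ are i.i.d.\ Bernoulli$(\sqrt s)$, then $\Pb(\xi_0=\xi_m=1)=s^{3/2}>s^{1+m/n}$.

3. The assumption $X(0)=0$ cannot be dropped. In Example 1 below, take $\ell\ge2$, $q\le1/2$ and a starting point $x\in(A-A/\ell,A)$. Then $\Pb^x(N>1)=\Pb^x(N>2)=1-q$.

4. Corollary~\ref{cor1} covers $\tau=\inf\{t>0:X(t)>A\}$ for a stochastically monotone process in continuous time with $X(0)=0$ and right-continuous paths. Indeed, the first points of the grids $2^{-j}\mathbb{N}$ at which $X>A$ decrease to $\tau$.

5. For $s<1/2$, the bound \eqref{window} is attained at $m=1$ by success runs and at $m=n$ by the geometric law. We have not determined the best bound when $s<1/2$ and $1<m<n$. It lies between \eqref{window} and the value in \eqref{runs} below.

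\section{Examples and Applications}\label{s:examples}

To check C2 we use Theorem 2.1 of Champagnat and Villemonais (2016). Suppose that $N<\infty$ a.s.\ and $\Pb^x(N>k)>0$ for all $x\in[0,A]$ and all $k$. Suppose also that there are a probability measure $\nu$, an integer $k_0$ and constants $c,c'>0$ such that, for all $x\in[0,A]$ and all $k$,
\[
\Pb^x(X(k_0)\in\cdot\mid N>k_0)\ge c\,\nu(\cdot),\qquad \Pb^\nu(N>k)\ge c'\,\Pb^x(N>k).
\]
Then the conditional laws converge in total variation to a unique quasi-stationary distribution.

We take $\nu$ to be the point mass at $0$, so the second inequality holds by Lemma~\ref{le1}. In Examples 1 and 2, for any threshold, a fixed number of downward steps leads to $0$ and a fixed number of upward steps leads to exit. Both have probability bounded below on $[0,A]$, and downward steps never cause exit. Hence C2 holds in both examples.

\subsection{Example 1: An Extremal Reflected Random Walk}

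Fix $A>0$, an integer $\ell\ge1$ and $0<q<1$. Let $Z_1,Z_2,\dots$ be i.i.d. With probability $q$, let $Z_i$ be uniform on $(A/\ell,\,A/(\ell-\frac12))$, and otherwise let it be uniform on $(-2D,-D)$. Choose $D\ge A$ so large that $\Eb Z_i<0$, and put
\[
X(k)=\max\{0,X(k-1)+Z_k\}.
\]

The process is stochastically monotone, and $\Pb^x(X(1)\ge y)$ is continuous in $x$. It reaches $0$ a.s.\ from every state, so it is Harris recurrent. Its law converges to that of $M=\sup_{k\ge0}(Z_1+\dots+Z_k)$, which is finite and equals $0$ with positive probability.

To find the support of $M$, consider one downward step followed by $j$ upward steps. The support of their sum contains $[jA/\ell-2D,\,jA/\ell-D]$, and these intervals cover $[0,\infty)$. If the sum is positive and the walk never rises above it afterwards, then $M$ equals this sum. So C1 holds, and with it all the Pollak--Tartakovsky conditions.

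\begin{proof}[Proof of Theorem \ref{th2}(i)]
A downward step sends all of $[0,A]$ to $0$. From $0$, the process stays below $A$ for $\ell-1$ upward steps and exceeds $A$ at the $\ell$th. Hence $N$ is the waiting time for $\ell$ consecutive successes in Bernoulli$(q)$ trials.

If $s\ge1/2$, take $\ell=1$ and $q=1-s^{1/n}$. Then $S(k)=s^{k/n}$ for all $k$, which gives equality in \eqref{cross} and \eqref{window}.

If $s<1/2$, take $\ell=n$ and $q=(1-s)^{1/n}$, so that $S(n)=1-q^n=s$. For $1\le j\le n$, we have $N=n+j$ exactly when trial $j$ fails and the next $n$ trials succeed. Therefore
\begin{equation}\label{runs}
\Pb(n<N\le n+m)=m(1-s)\bigl[1-(1-s)^{1/n}\bigr],\qquad1\le m\le n.
\end{equation}
For $m=1$ this is equality in \eqref{window}.

Since $n\ge2$, the function $x^{1/n}$ is strictly concave, so $(1-x^{1/n})/(1-x)$ is strictly decreasing on $(0,1)$. Comparing its values at $s$ and at $1-s>s$ gives
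\[
(1-s)\bigl[1-(1-s)^{1/n}\bigr]<s\,(1-s^{1/n}).
\]
This says that $S(n+1)>s^{(n+1)/n}$.
\end{proof}

These walks are CUSUM statistics up to scale. There is $\omega>0$ with $\Eb e^{\omega Z_i}=1$. As Pollak and Tartakovsky note, $\omega Z_i$ is then the log-likelihood ratio for a change from the density $f_0$ of $Z_i$ to the density $e^{\omega y}f_0(y)$.

\subsection{Example 2: A Null-Recurrent Process}

From $x$, let the process move to $\lfloor x\rfloor+1$ with probability $q(\lfloor x\rfloor)$, and to $0$ otherwise. If $q$ is non-decreasing, the process is stochastically monotone and satisfies the right-continuity condition.

We define $q$ in blocks. Let $\lambda_1,\lambda_2,\dots$ list each positive rational infinitely often. Put $a_0=0$, $a_j=a_{j-1}+n_j$, and
\[
q(i)=q_j=e^{-\lambda_j/n_j}\qquad\text{for } a_{j-1}\le i<a_j.
\]
Let $\mu_{j-1}$ be the mean time to reach $a_{j-1}$ from $0$, with $\mu_0=0$. It is finite and depends only on the first $j-1$ blocks. Choose the integers $n_j$ recursively, so large that $q_j$ is non-decreasing and
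\[
n_j\ge j(1+\mu_{j-1}),\qquad n_j\ge e^{\lambda_1+\dots+\lambda_j}.
\]

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Since $\sum\lambda_j=\infty$, the process reaches $0$ a.s.\ from every state and is Harris recurrent. The mean return time to $0$ is
\[
\sum_{k\ge0}\prod_{i<k}q(i)\ge\sum_{j\ge1}n_je^{-(\lambda_1+\dots+\lambda_j)}=\infty,
\]
so C1 fails.

Given $s$, put $\lambda=-\log(1-s)$ and pass to a subsequence along which $\lambda_j\to\lambda$. Take $A_j=a_j-\frac12$ and $b_j=n_j$. Before exit, the process climbs from $0$ to $a_{j-1}$ a geometric number of times, with mean $e^{\lambda_j}$. The expected total duration of these climbs is $e^{\lambda_j}\mu_{j-1}=o(n_j)$. The rest of $N_{A_j}$ is the waiting time for $n_j$ consecutive successes in Bernoulli$(q_j)$ trials.

The spacings between failures in these trials, divided by $n_j$, converge in law to i.i.d.\ exponential variables $E_1,E_2,\dots$ of rate $\lambda$. Almost surely no $E_i$ equals $1$, and $K=\min\{i:E_i>1\}$ is finite. By the continuous mapping theorem,
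\[
N_{A_j}/n_j\to\tau=E_1+\dots+E_{K-1}+1\quad\text{in distribution}.
\]
The only atom of $\tau$ is at $1$, with mass $e^{-\lambda}$. As in Example 1, the waiting time is at most $n_j+m$ with probability $q_j^{n_j}[1+m(1-q_j)]$, for $0\le m\le n_j$. Hence $\Pb(\tau\le1+t)=e^{-\lambda}(1+\lambda t)$ for $0\le t\le1$, which is \eqref{gap}.

If $s<1/2$, strict concavity of the logarithm gives $(1-s)\log\frac1{1-s}<s\log\frac1s$. Comparing the derivatives of \eqref{gap} and $s^{1+t}$ at $t=0$ proves the last claim.
\end{proof}

\subsection{Example 3: A Geometric Tail After a Delay}

\begin{proof}[Proof of Theorem \ref{th3}(iii)]
Let $n>\max\{1,t_0\}$ be an integer, and put $p=t_0/n$ and $A=2n-2$. With probability $p$, let the process jump from $x$ to $x+n$. Otherwise, let it move to $\min\{x+1,n-1\}$ if $x<n$, and to $x+1$ if $x\ge n$. Both maps are non-decreasing, so the process is stochastically monotone. The point mass at $n-1$ is quasi-stationary, with $p_A=p$.

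The path from $0$ is non-decreasing. With no jump in the first $k$ steps, $X(k)\le n-1$. With two or more, $X(k)\ge2n>A$. With exactly one, at time $i$, we have $X(k)=\min\{i-1,n-1\}+n+k-i$, which is at most $A$ if and only if $k<n$. Therefore
\[
S(k)=\begin{cases}(1-p)^k+kp(1-p)^{k-1},&k<n,\\ (1-p)^k,&k\ge n.\end{cases}
\]
Since $\Pb(p_AN>t)=S(\lfloor nt/t_0\rfloor)$, letting $n\to\infty$ gives the stated limits.
\end{proof}

\subsection{Applications to False Alarms}

Let the observations $Y_1,Y_2,\dots$ be i.i.d.\ when there is no change. Consider a detection rule
\[
T=\min\Bigl\{k\ge1:\sum_{i=1}^k g_{k-i+1}(Y_i,\dots,Y_k)>A\Bigr\},
\]
with nonnegative measurable functions $g_j$, or the same rule with a maximum in place of the sum. This covers the Shiryaev--Roberts and CUSUM procedures without a head start. It also covers their mixture, multichart, generalized likelihood ratio and window-limited versions with constant thresholds. Deleting $Y_1$ only removes the term $i=1$, so $T$ has the restart property. By Remark 1, Theorem~\ref{th1} holds for all these rules, even when the statistic is not Markov.

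Suppose the probability of a false alarm by time $n$ is $\alpha\le1/2$, and define $\hat p$ by $(1-\hat p)^n=1-\alpha$. Then
\begin{align*}
\Pb(T\le k)&\le1-(1-\hat p)^k&&\text{for } k\le n,\\
\Pb(T\le n+m\mid T>n)&\ge1-(1-\hat p)^m&&\text{for } m\ge1.
\end{align*}
Under the Pollak--Tartakovsky conditions, their theorem gives $\hat p/p_A\to1$ when $A\to\infty$ and $np_A\to t\in(0,\log2)$. The second inequality is thus an exact one-sided form of their approximation to the local false alarm probability.

For instance, let $\Pb(T>1000)=1/2$. The NBU property allows $\Pb(T\le501)$ to be as large as $1/2$, and it allows the same value for $\Pb(T>1999)$. Theorem~\ref{th1} gives $\Pb(T\le501)<0.294$ and $\Pb(T>1999)<0.251$, whatever the distribution of the observations.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D.~J. and Brown, M. (1992). Inequalities for rare events in time-reversible Markov chains I. In \emph{Stochastic Inequalities}, IMS Lecture Notes 22, 1--16.

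Assaf, D., Shaked, M. and Shanthikumar, J.~G. (1985). First-passage times with PF$_r$ densities. \emph{J. Appl. Probab.} 22, 185--196.

Berestycki, N., Hermon, J. and Teyssier, L. (2026). Stationary hitting times on vertex-transitive graphs. arXiv:2601.03864.

Brown, M. and Chaganty, N.~R. (1983). On the first passage time distribution for a class of Markov chains. \emph{Ann. Probab.} 11, 1000--1008.

Champagnat, N. and Villemonais, D. (2016). Exponential convergence to quasi-stationary distribution and $Q$-process. \emph{Probab. Theory Related Fields} 164, 243--283.

de Valk, V. (1988). The maximal and minimal 2-correlation of a class of 1-dependent 0--1 valued processes. \emph{Israel J. Math.} 62, 181--205.

Esary, J.~D., Marshall, A.~W. and Proschan, F. (1973). Shock models and wear processes. \emph{Ann. Probab.} 1, 627--649.

Fernandez, R., Manzo, F., Nardi, F.~R. and Scoppola, E. (2015). Asymptotically exponential hitting times and metastability: a pathwise approach without reversibility. \emph{Electron. J. Probab.} 20; arXiv:1406.2637.

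Gandolfi, A., Keane, M. and de Valk, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. \emph{Probab. Theory Related Fields} 80, 475--480.

Katz, M. (1971). Rearrangements of (0--1) matrices. \emph{Israel J. Math.} 9, 53--72.

Marshall, A.~W. and Shaked, M. (1983). New better than used processes. \emph{Adv. Appl. Probab.} 15, 601--615.

Pollak, M. and Tartakovsky, A.~G. (2009). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. \emph{Theory Probab. Appl.} 53, 430--442; arXiv:math/0609780.

\endgroup
\end{document}
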